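\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\tauint}{\tau_{\mathrm{int}}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Twins of a Service Chain:\\ What Does Sampled Work in Progress Say\\ About the Static Response to Load?}
\author{Claude}
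\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Casamayor Pujol, Rouska and Sedlak predict how a service responds to load from the passive fluctuations of its total work in progress $N$, assuming that $N$ is a sufficient statistic for the load. We determine what samples of $N$ imply without that assumption. Fix a stable chain of exponential single-server stages with Poisson input of rate $\lambda$, and any sampling interval $\Delta>0$. A \emph{twin} of the chain is a Poisson-fed Markov system, with countably many states and bounded rates, that at load $\lambda$ has exactly the same law of $N$ on the sampling grid and exactly the same two-time laws at all lags. We prove that the static linear responses of the mean of $N$ to $\ln\lambda$, taken over all twins, fill the interval $(-\chi^*,\chi^*)$ and lie in its closure. Here $\chi^*=\sqrt{2\lambda\tauint\Var N}$ is the Cram\'er--Rao bound and $\tauint$ is the integrated autocorrelation time. For several observables the responses are dense in the Cram\'er--Rao ellipsoid. Infinitely many samples of $N$ therefore leave even the sign of the response open, and the minimax prediction is zero. The twins are the chain itself under a hidden controller, possibly large and fast, that changes the service rates by an arbitrarily small fraction and does not know when the samples are taken. Without sampling the situation is reversed: in the same class of systems, time-reversibility of the three-time laws of $N$ already makes the passive prediction exact.
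\end{abstract}

\section{Introduction}

An operator who records the number $N$ of jobs in a service would like to know how its mean will move when the load rises. \citet{tloe} give conditions under which the record holds the answer. Their top-level operational equilibrium (TLOE) combines stationarity (S), sufficiency of an aggregate for the controls (F), and time-reversibility of that aggregate (R). A chain of exponential servers satisfies (F) and (R) at $N$ for load control, and the derivative of the mean of $N$ in $\ln\lambda$ is then $\Var N$.

Their prediction uses (F), whose test requires the control to vary. The tests that run on passive samples are those of (S) and (R). The authors ask how irreversibility is related to the error of the prediction, and whether a test can keep its power under coarse sampling (their Section~10, items~7 and~8). Behind both lies the following question. \textbf{If the samples of $N$ have exactly the law that a chain in TLOE would produce, which responses remain possible?} We show that the only restriction on the static response is an inequality that every Poisson-fed system obeys.

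\subsection*{Contributions}
\begin{enumerate}[leftmargin=*]
\item \textbf{The set of possible responses} (Section~\ref{sec:result}). For every stable exponential tandem and every fixed sampling interval, the static linear responses to load that are compatible with the sampled law and the two-time laws of $N$ form a dense subset of the Cram\'er--Rao ellipsoid. For one observable, every interior value is attained.
\item \textbf{A sharp lower bound} (Corollary~\ref{cor:minimax}). Over the twins of the tandem, the minimax error in predicting the static response of the mean of $N$ from these data is exactly $\sqrt{2\lambda\tauint\Var N}$. No test on the samples can detect a twin.
\item \textbf{A construction} (Sections~\ref{sec:cycles} and~\ref{sec:twins}). A controller gathers information about the load in a form that no grid of spacing $\Delta$ can see. It turns that information into the coins that randomise its own service rates.
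\item \textbf{What restores the prediction} (Section~\ref{sec:positive}). For Poisson-fed systems under load control, reversibility of the three-time laws of $N$ makes the prediction exact, with no appeal to (F). By the main theorem, two times do not suffice.
\end{enumerate}

\paragraph{Known ingredients.} The outer bound is the fluctuation--response inequality of \citet{dechant}, a form of the Cram\'er--Rao inequality. The response formula \eqref{eq:lr} is the likelihood-ratio method \citep{glynn}. The reversal argument in Section~\ref{sec:positive} is the one by which \citet{reich} proved Burke's theorem. The new part is the converse of the inequality, with exact equality of laws.

\paragraph{Scope.} The main theorem is a worst-case statement about the derivative of a stationary mean. The operator knows the arrival rate and samples $N$ on a regular grid, but has no counter of arrivals. We do not bound the size or the reaction time of the controllers. The theorem shows how far the assumptions of \citet{tloe} can be weakened; it contradicts none of their results.

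\section{Setting and background}

\subsection{Poisson-fed systems}

A \emph{Poisson-fed system} is an irreducible continuous-time Markov chain $X$ on a countable set, with a job count $N_t=N(X_t)\in\{0,1,\dots\}$. Arrivals occur at rate $\lambda e^\theta$ in every state and raise $N$ by one. Every other transition leaves $N$ unchanged or lowers it by one. Nothing but the arrival rate depends on $\theta$. The operating point is $\theta=0$.

Throughout, systems are assumed \emph{regular}:
\begin{itemize}[leftmargin=*]
\item the exit rates are bounded, and there is a stationary law $\pi_\theta$ for $\theta$ near $0$;
\item $\theta\mapsto\pi_\theta$ is differentiable at $0$ in each norm $\sum_x(1+N(x))^k|\cdot|$, with derivative $\pi_0B$ for some $B\in L^2(\pi_0)$.
\end{itemize}
An \emph{observable} is $a(N)$ with $a$ of polynomial growth. We write $\avg{a}_\theta$ for its stationary mean and $\chi_a=\partial_\theta\avg{a}_\theta|_{\theta=0}$ for its \emph{static response}.

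\subsection{Two formulas for the response}

Start from $\pi_0$ and apply the control $\theta$ from time $0$. Let $R_a(t)$ be the derivative of the mean of $a(N_t)$ at $\theta=0$. Differentiating the stationarity of $\pi_\theta$ gives the fluctuation--response identity \citep[Proposition~1]{tloe}:
\[
R_a(t)=\chi_a-\Cov\big(a(N_t),B(X_0)\big).
\]
By ergodicity, $R_a(t)\to\chi_a$ as $t\to\infty$.

Let $A_t$ and $D_t$ count the arrivals and departures in $(0,t]$. The likelihood ratio of the perturbed path on $(0,t]$ is $\exp(\theta A_t-\lambda(e^\theta-1)t)$, so
\begin{equation}\label{eq:lr}
R_a(t)=\Cov\big(a(N_t),A_t\big).
\end{equation}

\subsection{The reference chain}

The \emph{tandem} has $K\ge1$ exponential single-server stages in series, with unlimited buffers and rates $\mu_1,\dots,\mu_K>\lambda$. Its product form gives $B=N-\avg N_0$, hence $\chi_N=\Var N$. For observables $a_1,\dots,a_d$ of the stationary tandem, put
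\[
\Gamma_{ij}=\int_{-\infty}^{\infty}\Cov\big(a_i(N_0),a_j(N_t)\big)\dd t,
\qquad
\Ec=\{\Gamma z:\ z\T\Gamma z\le\lambda\}.
\]
Equivalently, $\chi\in\Ec$ if and only if $(z\T\chi)^2\le\lambda\,z\T\Gamma z$ for all $z$. For the single observable $N$ we have $\Gamma=2\tauint\Var N$, which defines $\tauint$, and
\[
\Ec=[-\chi^*,\chi^*],\qquad \chi^*=\sqrt{2\lambda\,\tauint\Var N}.
\]

\section{Definition and main result}\label{sec:result}

\begin{definition}[Twin]
A Poisson-fed system with arrival rate $\lambda$ is a \emph{$\Delta$-twin} of the tandem if, in stationarity at $\theta=0$ and for every real $t\ge0$, the vector
\[
(N_0,N_\Delta,N_{2\Delta},\dots,N_{\lfloor t/\Delta\rfloor\Delta},N_t)
\]
has the same law as in the tandem.
\end{definition}

A twin thus shares with the tandem the law of the whole sampled sequence, and the two-time law at every real lag.

A \emph{$\gamma$-controlled tandem} consists of the same $K$ stages and a controller that keeps the rate of stage $k$ within $[(1-\gamma)\mu_k,(1+\gamma)\mu_k]$. The controller has countably many states, sees the events of the chain, and runs exponential clocks of its own. It is given neither $\theta$ nor the phase of the sampling grid.

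\begin{theorem}[Responses of twins]\label{thm:main}
Fix a tandem, $\Delta>0$, $\gamma\in(0,1)$ and observables $a_1,\dots,a_d$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every $\Delta$-twin has $(\chi_{a_1},\dots,\chi_{a_d})\in\Ec$.
\item The response vectors of the $\gamma$-controlled tandems that are $\Delta$-twins are dense in $\Ec$.
\item For $d=1$, every $\chi$ with $\chi^2<\lambda\Gamma$ is the static response of such a twin.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $a=\sum_iz_ia_i$. Arrivals after time $t$ are independent of $N_t$. So \eqref{eq:lr} and Cauchy--Schwarz give
\[
\Big(\int_0^uR_a(t)\dd t\Big)^2=\Cov\Big(\int_0^ua(N_t)\dd t,\,A_u\Big)^2\le\lambda u\,\Var\int_0^ua(N_t)\dd t .
\]
The variance depends only on the two-time laws. Dividing by $u^2$ and letting $u\to\infty$ gives $\chi_a^2\le\lambda\,z\T\Gamma z$.
\end{proof}

Parts (b) and (c) are proved in Section~\ref{sec:finish}.

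\begin{corollary}[Limits of passive prediction and testing]\label{cor:minimax}
Let $\hat\chi$ range over all predictors, possibly randomised, that use the infinite sequence $(N_{j\Delta})_j$, the rate $\lambda$ and the two-time laws of $N$. Then
\[
\inf_{\hat\chi}\ \sup_{\Delta\text{-twins}}\ \E|\hat\chi-\chi_N|=\chi^*,
\]
and the infimum is attained by $\hat\chi=0$. Every test based on these data rejects a twin with the same probability as it rejects the tandem.
\end{corollary}

\begin{proof}
The data have the same law for the tandem and for all its twins. For $0<x<\chi^*$ there are twins with responses $x$ and $-x$, and $|\hat\chi-x|+|\hat\chi+x|\ge2x$. Part (a) bounds the error of $\hat\chi=0$.
\end{proof}

\begin{remark}[Size of the ambiguity]
Model J of \citet{tloe} has $\lambda=1$, $\mu_1=2$ and $\mu_2=1.6$. They report $\Var N\approx6.44$ and $\tauint\approx7.6$, so $\chi^*\approx9.9$. The passive prediction is $6.44$, while the twins have every response between about $-9.9$ and $9.9$. This range does not shrink as $\Delta\to0$.
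\end{remark}

\section{What a controller can steer, read and hide}\label{sec:cycles}

\subsection{Cycles}

Drive the tandem by independent Poisson streams of \emph{letters}:
\begin{itemize}[leftmargin=*]
\item $+$, with rate $\mu_+=\lambda$, adds a job to stage $1$;
\item $k\in\{1,\dots,K\}$, with rate $\mu_k$, moves a job out of stage $k$ if there is one;
\item $\circ$, with rate $\mu_\circ=1$, does nothing.
\end{itemize}
Let $q$ be the total rate. A \emph{cycle} $\omega$ starts from the empty system and ends at the first $\circ$ that finds the system empty. It is a word $e_1\cdots e_n$ with holding times $t_1,\dots,t_n$, where $t_i$ precedes $e_i$. Its law $\PP$ has density
\begin{equation}\label{eq:density}
\mu_{e_1}\cdots\mu_{e_n}\,e^{-qT},\qquad T=t_1+\dots+t_n .
\end{equation}
Stable Jackson networks are exponentially ergodic \citep{fayolle}, so $n$ and $T$ have exponential moments. We write $\|\cdot\|$ for the $L^2$ norm and $L^2_0$ for the centred functions in $L^2(\PP)$. Two elements of $L^2_0$ are
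\[
S=A_T-\lambda T,\qquad Z_a=\int_0^T\big(a(N_t)-\avg a_0\big)\dd t .
\]
The first is the score of $\theta$ in one cycle. Wald's identity and the regenerative variance formula \citep[Chapter~VI]{asmussen} give
\begin{equation}\label{eq:regen}
\|S\|^2=\lambda\,\E T,\qquad \E[Z_{a_i}Z_{a_j}]=\Gamma_{ij}\,\E T .
\end{equation}

Let $\one_w$ indicate that the cycle starts with the word $w$. For a proper prefix $w$ of length $j$, a letter $e$ and a bounded function $\Psi(\mathbf t,s)$, where $\mathbf t=(t_1,\dots,t_j)$, put
\[
H_{w,e}[\Psi]=\one_w\Big(\frac{\one\{e_{j+1}=e\}}{\mu_e}\,\Psi(\mathbf t,t_{j+1})-\int_0^{t_{j+1}}\Psi(\mathbf t,s)\dd s\Big).
\]
This is a stochastic integral against the compensated stream of $e$, and
\[
\|H_{w,e}[\Psi]\|^2=\mu_e^{-1}\,\E\Big[\one_w\int_0^\infty\Psi(\mathbf t,s)^2e^{-qs}\dd s\Big].
\]
For $e\ne+$ it is orthogonal to $S$. Every centred square-integrable function of independent Poisson streams up to a stopping time is a sum of stochastic integrals against the compensated streams \citep[Chapter~III]{bremaud}. Hence the $H_{w,e}[\Psi]$ span a dense subspace of $L^2_0$.

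By the isometry and Weierstrass' theorem, the span stays dense if we keep only the products $\Psi=\alpha(\mathbf t)k(s)$ of the following form, with $n_i$ and $n$ integers:
\begin{equation}\label{eq:basic}
\alpha=e^{-n_1t_1-\dots-n_jt_j}\ \ (n_i\ge0),\qquad
k(s)=\begin{cases}e^{-ns}\ \ (n\ge q)&\text{if }e\ne+,\\ s^Ke^{-ns}\ \ (n\ge1)&\text{if }e=+.\end{cases}
\end{equation}
Let $\Hc$ be the linear span of these functions $H_{w,e}[\alpha k]$ with $e\ne+$. Its closure contains every $H_{w,e}[\Psi]$ with $e\ne+$.

\subsection{Steering}

\begin{lemma}[Steering]\label{lem:steer}
Let $h\in\Hc$ and $\gamma\in(0,1)$. There is $\beta>0$ with the following property, where $\varphi=h/\beta$. Given a coin $\xi\in\{\pm1\}$, a finite-state controller can give the cycle the density $1+\xi\varphi$ relative to the uncontrolled cycle, at every stable load. It leaves the arrival rate alone and multiplies the other rates by factors in $[1-\gamma,1+\gamma]$.
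\end{lemma}

\begin{proof}
The case $h=0$ is trivial. Otherwise choose $\beta$ so that $\varphi$ is a convex combination of terms $\pm\gamma\mu_eH_{w,e}[\alpha e^{-ns}]$. The controller picks one term at random when the cycle starts. It is therefore enough to produce the density $1+\delta\mu_eH_{w,e}[\alpha e^{-ns}]$ for $\delta=\pm\gamma$.

Raise a flag at the start. During the $i$th holding time, $i\le j$, lower it at rate $n_i$. Lower it also if the word departs from $w$. Given the prefix $w$ and its holding times, the flag is then still up with probability $\alpha$.

After $w$, and while the flag is up, give $e$ the rate $(1+\delta)\mu_e$ and lower the flag at rate $n-\delta\mu_e>0$. The next letter lowers it in any case. If the flag is up after $w$, the density of a next letter $e'$ after a time $t$ is multiplied by
\[
(1+\delta\one\{e'=e\})e^{-nt}+(n-\delta\mu_e)\int_0^te^{-ns}\dd s
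=1+\delta\Big(\one\{e'=e\}e^{-nt}-\mu_e\int_0^te^{-ns}\dd s\Big).
\]
Averaging over the flag gives the claim. The arrival rate does not enter this factor.
\end{proof}

\subsection{Reading}

A Markov controller cannot measure a holding time exactly, but it can count the ticks of a Poisson clock. Call a function $\psi$ on $[0,\infty)^j$ \emph{readable} if
\[
\psi(\mathbf t)=\E\,\hat\psi(\nu_1,\dots,\nu_j)
\]
for some $Q>0$ and some bounded $\hat\psi$, where the $\nu_i$ are independent Poisson variables with means $Qt_i$. A function of the cycle is \emph{readable} if it is a finite sum of terms $\one_w\psi(t_1,\dots,t_{|w|})$ with $\psi$ readable. By summing over the next letter, a term may also involve the holding time that follows a proper prefix.

\begin{lemma}[Reading]\label{lem:read}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Readable functions are closed under linear combinations, products, partial derivatives, substitution of a sum of variables for a variable, and division by $t_i$ when the function vanishes at $t_i=0$.
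\item The function $e^{-zt}\sin zt$, $z>0$, is readable. So is every bounded exponential polynomial with real exponents, and hence every $h\in\Hc$.
\item For a readable function $v$ of the cycle, a controller with countably many states and bounded rates can output a bounded variable whose conditional mean given $\omega$ is $v(\omega)$. Its conditional variance can be made uniformly as small as we wish.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Splitting the ticks of one clock at random gives two independent clocks, which handles sums and products. Poisson counts add, which handles substitution. In one variable, the derivative corresponds to $Q(\hat\psi(\nu+1)-\hat\psi(\nu))$ and the quotient to $Q\hat\psi(\nu+1)/(\nu+1)$. The other variables play no role.

(b) If $\nu$ is Poisson with mean $zt$, then $e^{-zt}\sin zt=\E\operatorname{Im}(\mathrm i^\nu)$, and $t^ne^{-zt}$ is a multiple of the probability that $\nu=n$. A bounded exponential polynomial with real exponents contains, once like terms are collected, only the factors $1$ and $t_i^ne^{-zt_i}$ with $z>0$. To see this, send one variable to infinity and consider the leading term.

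(c) Run an independent clock, count its ticks in the finitely many holding times concerned, and evaluate $\hat\psi$. Average the outputs of several independent clocks to reduce the variance.
\end{proof}

\subsection{Hiding}

For a phase $u\in\mathbb R$, the \emph{view} $Y_u(\omega)$ consists of $T$ and the values of $N$ on $(u+\Delta\mathbb Z)\cap[0,T)$. Let $\Vc$ be the space of readable functions $v$ of the cycle such that
\[
\E[v\mid Y_u]=0\qquad\text{for every phase }u .
\]
For $v\in\Vc$, the phase $u=t$ gives $\E[v\one\{t<T\}(a(N_t)-\avg a_0)]=0$. Integrating over $t$,
\begin{equation}\label{eq:orth}
\E[vZ_a]=0\qquad(v\in\Vc).
\end{equation}

The next result is the core of the construction. The idea is that an extra arrival can be followed by services so quick that a sample almost never sees the job. A correction of small norm then removes the remaining trace exactly.

\begin{proposition}[Steering and hiding span everything]\label{prop:dense}
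$\Hc+\Vc$ is dense in $L^2_0$.
\end{proposition}

\begin{proof}
It suffices to approximate $H=H_{w,+}[\alpha k]$, where $|w|=j$, $\alpha$ is as in \eqref{eq:basic} and $k(s)=s^Ke^{-ns}$.

\emph{Step 1: blips.} Say that a \emph{blip} occurs if the letters after $w$ are $+,1,\dots,K$. Let $x,s_1,\dots,s_K$ be their holding times and $t'$ the following one. Put
\[
s=s_1+\dots+s_K,\qquad y=x+s,\qquad \ell=y+t' .
\]
A blip restores the queue lengths, and it raises $N$ by one on $[x,y)$, with time measured from the end of $w$. Deleting its letters leaves a cycle of the same length that starts with $w$ and has $t_{j+1}=\ell$. Conversely, a blip can be inserted at any $K+1$ ordered times in that holding interval. By \eqref{eq:density}, the insertion multiplies the density by $\Lambda=\lambda\mu_1\cdots\mu_K$.

\emph{Step 2: a signed weight on blips.} For $\varepsilon_1,\dots,\varepsilon_K\in(0,1]$ let $p_i$ be the exponential density with mean $\varepsilon_i$. Let $p=p_1*\dots*p_K$, with distribution function $P$. For $u\ge x$ put
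\[
k_x(u)=\big(u^K-(u-x)^K\big)e^{-nu},\qquad \kappa_x(u)=\partial_xk_x(u)=K(u-x)^{K-1}e^{-nu}.
\]
Both are bounded, $k_x(x)=k(x)$ and $k_0=0$. For $0\le x\le y\le\ell$ define
\[
G(x,y)=-\int_x^yk_x(u)\big[P(\ell-u)-P(y-u)\big]\dd u .
\]
This vanishes when $x=0$, when $y=\ell$ and when $x=y$. At fixed $\ell$,
\begin{align*}
\partial_xG&=k(x)\big[P(\ell-x)-P(s)\big]-\int_x^y\kappa_x(u)\big[P(\ell-u)-P(y-u)\big]\dd u,\\
\partial_yG&=-k_x(y)P(\ell-y)+\int_x^yk_x(u)\,p(y-u)\dd u,\\
-\partial_x\partial_yG&=k(x)p(s)+\varrho_0,\qquad
\varrho_0=\kappa_x(y)P(\ell-y)-\int_x^y\kappa_x(u)\,p(y-u)\dd u .
\end{align*}
The bracket $P(\ell-u)-P(y-u)$ is non-negative, and its integral over $[x,y]$ is at most $\sum_i\varepsilon_i$. Hence $G$, $\partial_xG$ and $\partial_yG$ are bounded uniformly in the $\varepsilon_i$. Also $|\varrho_0|\le Ks^{K-1}$. Since $p$ is an approximate identity, all four functions tend to zero at every point with $0<x<y<\ell$ as $\max_i\varepsilon_i\to0$.

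Let $z=\pi/\Delta$, and let $\Pi$ be the Taylor polynomial of degree $K$ of $se^{2zs}/\sin zs$ at $0$. Put
\[
c(s)=\Pi(s)\,e^{-2zs}\,\frac{\sin zs}{s}.
\]
Then $c(s)=1+O(s^{K+1})$ at $0$, and $c(\Delta)=c(2\Delta)=\dots=0$. By Lemma~\ref{lem:read}, $c$ and its derivatives are readable, hence bounded. So $c'/s^{K-1}$ and $c''/s^{K-1}$ are bounded on $(0,\infty)$. Define
\begin{align*}
W(x,y)&=-\partial_x\partial_y\big[c(y-x)G(x,y)\big]=c(s)k(x)p(s)+\varrho,\\
\varrho&=c\,\varrho_0+c'\,(\partial_yG-\partial_xG)+c''\,G .
\end{align*}
Thus $\varrho/s^{K-1}$ is uniformly bounded and tends to zero pointwise. Integrating $W$ and using the zeros of $G$ gives
\begin{align}
\int_0^{x_0}\!\!\int_{y_0}^{\ell}W\dd y\dd x&=c(y_0-x_0)\,G(x_0,y_0)\qquad(0\le x_0\le y_0\le\ell),\label{eq:cover}\\
\overline W(\ell):=\int_0^\ell\!\!\int_x^\ell W\dd y\dd x&=\int_0^\ell(\partial_xG)(x,x)\dd x=\int_0^\ell k(x)P(\ell-x)\dd x .\label{eq:mass}
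\end{align}
In particular, \eqref{eq:cover} is zero whenever $y_0-x_0\in\{0,\Delta,2\Delta,\dots\}$.

\emph{Step 3: an element of $\Vc$.} Put
\[
\widetilde W=c(s)k(x)\prod_{i=1}^Kp_i(s_i)+(K-1)!\,\frac{\varrho}{s^{K-1}},
\qquad
v=\one_w\,\alpha\Big(\frac{\one\{\text{blip}\}}{\Lambda}\,\widetilde W-\overline W(t_{j+1})\Big).
\]
The integral of $\widetilde W$ over $s_1,\dots,s_{K-1}$, at fixed $x$, $s$ and $t'$, is $W$.

The function $G$ is a bounded exponential polynomial with real exponents in $(x,s,t')$. The same holds for $k$, $p$, $p_i$ and $\overline W$ in their variables. By Lemma~\ref{lem:read}, $\varrho=W-ckp$ is readable. Since $\varrho=O(s^{K-1})$, it can be divided $K-1$ times by $s$. So $v$ is readable.

Fix a phase and let $\Phi$ be a bounded function of the view. Write $\Phi_{x,y}$ for its value after $N$ is raised by one on $[x,y)$. By Step~1, with $\ell=t_{j+1}$,
\[
\E[v\Phi]=\E\Big[\one_w\,\alpha\int_0^\ell\!\!\int_x^\ell W(x,y)\,(\Phi_{x,y}-\Phi)\dd y\dd x\Big].
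\]
For a fixed cycle, $\Phi_{x,y}-\Phi$ depends only on the run of consecutive grid points inside $[x,y)$, and is zero if that run is empty. By inclusion--exclusion, it is a linear combination of the indicators $\one\{x\le x_0,\ y>y_0\}$, where $x_0\le y_0$ are grid points in $[0,\ell)$. Each of them integrates to zero against $W$, by \eqref{eq:cover}. Hence $v\in\Vc$.

\emph{Step 4: $v$ is close to $H$ modulo $\Hc$.} Let $w_i$ be the word $w$ followed by $+,1,\dots,i$. For $0\le i\le K$ put
\[
U_i=\one_{w_i}\,\frac{\alpha\,k(x)}{\lambda}\;c(s_1+\dots+s_i)\prod_{l\le i}\frac{p_l(s_l)}{\mu_l}.
\]
Then $H=U_0-\one_w\alpha\int_0^{t_{j+1}}k$. By bounded convergence, applied to $\varrho/s^{K-1}$ and to \eqref{eq:mass},
\[
\|(v-H)-(U_K-U_0)\|\to0\qquad\text{as }\max_i\varepsilon_i\to0 .
\]
For $i\ge1$, the function $U_i$ is the first term of some $H_{w_{i-1},i}[\Psi]$ with $\Psi$ bounded. So it differs by an element of the closure of $\Hc$ from
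\[
\one_{w_{i-1}}\frac{\alpha\,k(x)}{\lambda}\prod_{l<i}\frac{p_l(s_l)}{\mu_l}\int_0^{t_{j+i+1}}c(s_1+\dots+s_{i-1}+u)\,p_i(u)\dd u .
\]
As $\varepsilon_i\to0$ with $\varepsilon_1,\dots,\varepsilon_{i-1}$ fixed, this converges boundedly to $U_{i-1}$. Choose $\varepsilon_1$, then $\varepsilon_2$, and so on, each sufficiently small. The distance from $v-H$ to $\Hc$ is then as small as we wish.
\end{proof}

\section{Building the twins}\label{sec:twins}

\subsection{Turning readings into fair coins}

Given the samples, the controller's readings will be centred, but their laws will otherwise depend on a phase it does not know. The next lemma makes exactly fair coins from any such input, while approximately preserving the normalised sum.

\begin{lemma}[Recycling]\label{lem:recycle}
Let $F$ be a centred variable with $|F|\le C$ and variance $\sigma^2>0$, and let $\delta>0$. There are an integer $m$ and a Markov kernel from $(F_1,\dots,F_m)\in[-C,C]^m$ to $(\xi'_1,\dots,\xi'_m)\in\{\pm1\}^m$ such that:
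\begin{enumerate}[label=(\alph*),leftmargin=*]
\item if the $F_i$ are independent and centred, with arbitrary laws, the output is uniform;
\item if the $F_i$ are independent copies of $F$, then $\big\|m^{-1/2}\sum_i(\xi'_i-F_i/\sigma)\big\|\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the input by independent copies $F_{m+1},F_{m+2},\dots$ of $F$. Fix $L\ge C$ and let $\tau_0=0$. Let $\tau_j$ be the first index at which the sum of the $F_i$ after $\tau_{j-1}$ has modulus at least $L$, and let $M_j$ be that sum. The $\tau_j$ are almost surely finite and $L\le|M_j|\le L+C$. With fresh randomness, draw $\zeta_j\in\{\pm1\}$ with mean $M_j/(L+C)$, for $j\le J=\lfloor m\sigma^2/L^2\rfloor$.

Under the hypothesis of (a), optional stopping of a bounded martingale shows that $M_j$ is centred given $\zeta_1,\dots,\zeta_{j-1}$. Hence so is $\zeta_j$, and $\zeta$ is uniform on $\{\pm1\}^J$.

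Couple a uniform $\zeta\in\{\pm1\}^J$ and a uniform $\xi'\in\{\pm1\}^m$ by the quantile coupling of their sums. The kernel outputs $\xi'$ from its conditional law given $\zeta$. This proves (a). By the central limit theorem, and since both normalised sums have variance one,
\[
\Big\|m^{-1/2}\sum_i\xi'_i-J^{-1/2}\sum_j\zeta_j\Big\|\to0\qquad(m\to\infty).
\]

Under the hypothesis of (b), the variables $L\zeta_j-M_j$ are independent and centred, with variance $L^2-\frac{L-C}{L+C}\,\E M_1^2\le2CL$. Therefore
\[
\Big\|L\sum_j\zeta_j-\sum_{i\le\tau_J}F_i\Big\|^2\le\frac{2C\sigma^2m}{L},
\qquad
\Big\|\sum_{i\le\tau_J}F_i-\sum_{i\le m}F_i\Big\|^2=\sigma^2\,\E|\tau_J-m| ,
\]
where the equality is the martingale isometry. By Wald's identity and the law of large numbers, $\tau_J/m$ converges in $L^1$ to $\E M_1^2/L^2\in[1,(1+C/L)^2]$. Also $L\sqrt J/(\sigma\sqrt m)\to1$. Taking $L$ large and then $m$ large proves (b).
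\end{proof}

\subsection{The controller}

Fix $h\in\Hc$ and $v\in\Vc$, and take $\beta$ and $\varphi$ from Lemma~\ref{lem:steer}. In one cycle with coin $\xi$, the controller steers with density $1+\xi\varphi$. It also reads $v-h$ by Lemma~\ref{lem:read}(c), and records
\[
F=\beta\xi+(\text{the reading of }v-h).
\]
Expectations over one cycle will refer to $\theta=0$ and a fair coin. Then $\omega$ has law $\PP$ and $\E[\xi\mid\omega]=\varphi$. Consequently
\begin{equation}\label{eq:f}
f:=\E[F\mid\xi,\omega]=\beta(\xi-\varphi)+v,\qquad \E[F\mid\omega]=v,\qquad \E[F\mid Y_u]=0\ \text{ for all }u .
\end{equation}
Let $\sigma=\|F\|$, which will be positive in our application. An accurate reading makes $\sigma$ as close to $\|f\|$ as we wish.

Fix $\delta>0$ and $\eta\in(0,1]$, and take $m$ and the kernel from Lemma~\ref{lem:recycle}. The controller works in \emph{blocks} of $m$ cycles and holds one coin for each cycle of the block. When a block ends, it chooses the next coins as follows:
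\begin{itemize}[leftmargin=*]
\item with probability $1-\eta$ it applies the kernel to the records $F_1,\dots,F_m$;
\item with probability $\eta$ it \emph{resets} and draws fresh fair coins.
\end{itemize}
It then discards the records. The state consists of the queue lengths, the coins, the records so far, and the bookkeeping of Lemmas~\ref{lem:steer} and~\ref{lem:read} for the current cycle. It takes countably many values, and the exit rates are bounded. We keep only the states reachable from a reset, so the chain is irreducible.

\begin{lemma}\label{lem:twin}
This $\gamma$-controlled tandem is regular and is a $\Delta$-twin.
\end{lemma}

\begin{proof}
\emph{Regularity.} Resets are regeneration times. Let $T^*$ be the time between two of them and $A^*$ the number of arrivals in it. The number of blocks in this period is geometric. Given the past, each cycle has density at most $2$ relative to an uncontrolled cycle, because both densities $1\pm\varphi$ are non-negative. So $T^*+A^*$ has an exponential moment, for every $\theta$ near $0$. With $\mathcal L_\theta=\exp(\theta A^*-\lambda(e^\theta-1)T^*)$,
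\begin{equation}\label{eq:cycleformula}
\pi_\theta(x)=\frac{\E\big[\mathcal L_\theta\int_0^{T^*}\one\{X_t=x\}\dd t\big]}{\E[\mathcal L_\theta T^*]} .
\end{equation}
Since $N\le A^*$ throughout the period, dominated convergence gives differentiability in the required norms. Up to a constant, $B(x)$ is the conditional mean of $S^*=A^*-\lambda T^*$ given $X_t=x$, under the normalised occupation measure of the period. It lies in $L^2(\pi_0)$ because $\E[T^*(S^*)^2]<\infty$.

\emph{Equality of laws.} Let $\theta=0$, start from a reset at time $0$, and fix a grid $u+\Delta\mathbb Z$ with $u\ge0$. Let $\mathcal G_b$ be the data formed by the lengths of the cycles in the first $b$ blocks and the values of $N$ at the grid points in them. We claim that the coins of block $b$ are uniform given $\mathcal G_{b-1}$.

This holds for $b=1$. Suppose it holds for $b$. Given $\mathcal G_{b-1}$, the triples $(\xi_i,\omega_i,F_i)$ of block $b$ are then independent copies of $(\xi,\omega,F)$. The phase $u_i$ of the grid in cycle $i$ is determined by the lengths of earlier cycles, and these lengths are part of the earlier views. Hence, given all the views $Y_{u_i}(\omega_i)$, the $F_i$ are independent and each has its conditional law given its own view. They are centred by \eqref{eq:f}. Lemma~\ref{lem:recycle}(a) gives the claim for $b+1$, and a reset preserves it.

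So the cycles of block $b$ are independent with law $\PP$, and independent of $\mathcal G_{b-1}$, just as in the tandem. By induction, $\mathcal G_{b-1}$ and the cycles of block $b$ have the same joint law in the two systems. These data determine whether $u+t$ lies in block $b$, and on that event they determine $(N_u,N_{u+\Delta},\dots,N_{u+\lfloor t/\Delta\rfloor\Delta},N_{u+t})$. Summing over $b$, this vector has the same law in both systems. Letting $u\to\infty$ gives the stationary statement.
\end{proof}

\subsection{The response}

\begin{lemma}\label{lem:response}
Let $a$ be an observable and $Z=Z_a$. For fixed $\delta$, the response $\chi_a$ is continuous in $\eta\in(0,1]$ and equals $\E[ZS]/\E T$ at $\eta=1$. For fixed $\eta$,
\begin{equation}\label{eq:limit}
\lim_{\delta\to0}\chi_a\,\E T=\E[ZS]+\E[Z\varphi]\;\frac{(1-\eta)\,\E[fS]}{\sigma-(1-\eta)\,\E[f\xi]} .
\end{equation}
\end{lemma}

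\begin{proof}
Run the blocks at $\theta=0$ without resets, starting from uniform coins. By Lemma~\ref{lem:recycle}(a) they form a stationary sequence, and within a block the cycles are independent with law $\PP$. Let $Z^{(b)}$, $S^{(b)}$ and $F^{(b)}$ be the sums of $Z$, $S$ and $F$ over block $b$. Put
\[
y_l=m^{-1}\,\E[Z^{(1+l)}S^{(1)}],\qquad\text{so that}\quad y_0=\E[ZS],\quad |y_l|\le\|Z\|\,\|S\| .
\]
A regeneration period consists of the first $M$ blocks, where $M$ is independent of the blocks and is at least $b$ with probability $(1-\eta)^{b-1}$. Thus $\E T^*=m\,\E T/\eta$. Differentiating \eqref{eq:cycleformula} gives
\[
\chi_a\,\E T^*=\E\Big[\sum_{b\le M}Z^{(b)}\sum_{b'\le M}S^{(b')}\Big].
\]
The terms with $b'>b$ vanish, because $\E[S\mid\xi]=\xi\,\E[S\varphi]=0$. Grouping the others by $l=b-b'$ yields
\begin{equation}\label{eq:series}
\chi_a\,\E T=\sum_{l\ge0}(1-\eta)^l\,y_l .
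\end{equation}
This proves the first assertion.

Let $\Xi_b$ be the sum of the coins of block $b$. Given these coins and all earlier blocks, $Z^{(b)}$ has mean $\E[Z\varphi]\,\Xi_b$ and $F^{(b)}$ has mean $\E[f\xi]\,\Xi_b$. Hence, for $l\ge1$,
\[
y_l=\E[Z\varphi]\,x_l,\qquad x_l:=m^{-1}\,\E[\Xi_{1+l}S^{(1)}].
\]
By Lemma~\ref{lem:recycle}(b), $\|\Xi_{b+1}-F^{(b)}/\sigma\|\le\delta\sqrt m$. Cauchy--Schwarz then gives
\[
\Big|x_1-\frac{\E[fS]}{\sigma}\Big|\le\delta\|S\|,\qquad
\Big|x_{l+1}-\frac{\E[f\xi]}{\sigma}\,x_l\Big|\le\delta\|S\|\quad(l\ge1).
\]
So $x_l\to(\E[f\xi]/\sigma)^{l-1}\,\E[fS]/\sigma$ as $\delta\to0$, and $|\E[f\xi]|\le\sigma$. Dominated convergence in \eqref{eq:series} gives \eqref{eq:limit}.
\end{proof}

\subsection{Reaching the whole ellipsoid}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Take $z$ with $z\T\Gamma z<\lambda$ and put $g=\sum_iz_iZ_{a_i}$. By \eqref{eq:regen},
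\[
\|g\|<\|S\|,\qquad \E[Z_{a_i}g]=(\Gamma z)_i\,\E T .
\]
Let $0<\varepsilon<\|S\|-\|g\|$. Proposition~\ref{prop:dense} provides $h\in\Hc$ and $v_0\in\Vc$ with $\|S+h-v_0-g\|<\varepsilon$. Let $v\in\Vc$ be the orthogonal projection of $S+h$ on the span of $v_0$, and put
\[
r=S+h-v .
\]
Then $\E[rv]=0$. By \eqref{eq:orth}, $g$ is orthogonal to $v_0$, so $r-g$ is the component of $S+h-v_0-g$ orthogonal to $v_0$. Hence $\|r-g\|<\varepsilon$ and $\|r\|<\|S\|$.

Build the controller from $h$ and $v$. By \eqref{eq:f},
\[
S+\beta\xi=f+r,\qquad \E[fr]=\E[vr]=0,\qquad \E[S\xi]=\E[S\varphi]=0 .
\]
It follows that
\begin{equation}\label{eq:balance}
\E[fS]+\beta\,\E[f\xi]=\|f\|^2=\beta^2+\|S\|^2-\|r\|^2>\beta^2 .
\end{equation}
Since $\|f\|>\beta$, we can make the reading so accurate that $\beta\sigma<\|f\|^2$. Define $\eta\in(0,1)$ by
\[
1-\eta=\beta\sigma/\|f\|^2 .
\]
By the first equality in \eqref{eq:balance}, the fraction in \eqref{eq:limit} now equals $\beta$. Using \eqref{eq:orth} once more,
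\[
\lim_{\delta\to0}\chi_{a_i}\,\E T=\E[Z_{a_i}(S+h)]=\E[Z_{a_i}r] .
\]
This is within $\varepsilon\|Z_{a_i}\|$ of $(\Gamma z)_i\,\E T$. All these systems are twins by Lemma~\ref{lem:twin}, and the points $\Gamma z$ are dense in $\Ec$. This proves (b).

Let $d=1$. Increasing $\eta$ to $1$ joins each constructed response continuously, through responses of twins, to the common value $\E[Z_aS]/\E T$ (Lemmas~\ref{lem:twin} and~\ref{lem:response}). The attained values therefore include an interval that is dense in $\Ec$. This proves (c).
\end{proof}

\begin{remark}[Why the bound is reached]
Equation \eqref{eq:balance} is a balance of Fisher information per cycle. The arrivals supply $\|S\|^2$ and the coins supply $\beta^2$. The controller gives up $\|r\|^2$ and recovers the remainder $\|f\|^2$. That remainder exceeds what the next coins need exactly when $\|r\|<\|S\|$, which is the Cram\'er--Rao condition.
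\end{remark}

\section{What restores the prediction}\label{sec:positive}

By \eqref{eq:lr}, a cumulative arrival counter sampled together with $N$ determines $R_a$ on the grid, and hence $\chi_a$. The next result gives two other remedies. They show which features of the twins cannot be removed.

\begin{proposition}\label{prop:positive}
Consider regular Poisson-fed systems, and let $a$ be an observable.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The error of the passive prediction with conjugate $N$ is
\[
R_a(t)-\big[\Cov(a(N_0),N_0)-\Cov(a(N_t),N_0)\big]=\Cov\big(a(N_t),D_t\big).
\]
It vanishes for all $t$ if the three-time laws of $N$ are invariant under time reversal, and in particular under condition (R) at $N$.
\item Two systems with exit rates at most $\bar q<\pi/\Delta$ and the same law of $(N_{j\Delta})_j$ have the same $R_a$.
\end{enumerate}
\end{proposition}

\begin{proof}
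(a) By stationarity the bracket equals $\Cov(a(N_t),N_t-N_0)$. Now use $N_t-N_0=A_t-D_t$ and \eqref{eq:lr}.

As $n\to\infty$, the sums $\sum_{i<n}\one\{N_{(i+1)t/n}-N_{it/n}=\pm1\}$ converge to $A_t$ and $D_t$ respectively. They converge in $L^2$, since they are bounded by the number of jumps, which is stochastically dominated by a Poisson variable. The covariance of each summand with $a(N_t)$ involves three times. Reversing them gives $\Cov(a(N_t),D_t)=\Cov(a(N_0),A_t)$, which is zero because future arrivals are independent of $N_0$.

(b) The same limit and \eqref{eq:lr} show that the three-time laws determine $R_a$. For a generator $L$ with exit rates at most $\bar q$, the operator $e^{z(L+\bar q)}$ on bounded functions is entire in $z$ and has norm at most $e^{\bar q|z|}$. Thus
\[
e^{\bar q(s+t)}\Pr(N_0=i,\ N_s=j,\ N_{s+t}=k)
\]
is entire in each of $s$ and $t$, of exponential type at most $\bar q$. By Carlson's theorem, an entire function of exponential type less than $\pi/\Delta$ that vanishes at $0,\Delta,2\Delta,\dots$ is zero \citep[Chapter~9]{boas}. Apply it to the difference between the two systems, first in $s$ and then in $t$.
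\end{proof}

\begin{remark}[The role of (R)]
Conditions (F) and (R) are logically independent in general \citep[Proposition~3]{tloe}. For load control of a Poisson-fed system, part (a) shows that (R) at $N$ is nevertheless enough for the prediction. A twin with $\chi_N\ne\Var N$ therefore violates (R), already at three times. Yet the tandem's $N$ is reversible \citep[Lemma~1]{tloe}, so the twin has symmetric two-time laws at every lag and a reversible sampled sequence. No measure of the irreversibility of those laws can therefore certify a small prediction error.
\end{remark}

\section{Related work}

\paragraph{Prediction from passive data.} \citet{tloe} show that a static test of (F) with an estimated conjugate has no power, and find in simulations that their reversibility test loses power under coarse sampling. Corollary~\ref{cor:minimax} covers all tests on the samples and all sampling intervals. The closest impossibility result is that of \citet{thommen}, in which two reaction networks share a generator at one condition but depend differently on the control. Here that dependence is known, and the unsampled law of $N$ determines the response by \eqref{eq:lr}. The ambiguity comes from sampling alone, and we determine its full extent.

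\paragraph{Fluctuation--response inequalities.} The inequality of \citet{dechant} has been refined into exact relations that account for its slack in given dynamics, both Markov \citep{vanvu} and non-Markov \citep{zheng}. We instead fix the observed law and the perturbation, and vary the hidden dynamics. We know of no earlier result showing that the inequality is then the only constraint.

\paragraph{Aliasing and low-order statistics.} That a regular grid can confuse continuous-time models is classical \citep{singer,hansen}. \citet{feller} gave non-Markov processes that satisfy the Chapman--Kolmogorov equation. \citet{andersen} showed that the usual descriptors of an arrival process cannot tell it from its reversal, although a queue can. The sine factor in Proposition~\ref{prop:dense} is an instance of aliasing. The rest of the construction amplifies it to the largest effect allowed.

\paragraph{Recycled randomness.} Making exactly fair coins from an imperfectly known source goes back to \citet{vonneumann} and \citet{elias}. Lemma~\ref{lem:recycle} uses exit times in the manner of a Skorokhod embedding. Hiding information while preserving an observed law exactly is the aim of perfectly secure steganography \citep{cachin}. That local experiments with equal Fisher information can asymptotically simulate one another belongs to the theory of \citet{lecam}.

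\section{Limitations and open problems}

\begin{enumerate}[leftmargin=*]
\item \textbf{The twins are adversarial.} They do not model deployed autoscalers. Their memory is countable, and we do not know whether finite-state controllers fill the same interval.
\item \textbf{Their clocks are fast.} By Proposition~\ref{prop:positive}(b), some exit rates in the tandem or the twin must be of order $1/\Delta$ or more. The set of possible responses under a given bound $\bar q\ge\pi/\Delta$ is open.
\item \textbf{The response is static and linear.} It may take a long time to appear, and may describe only a small range of load changes. The controller has a long memory that the two-time correlations of $N$ do not reveal. Finite horizons and finite steps are not treated.
\item \textbf{The setting is specific.} The proof uses a regular grid, a tandem as reference, and load as the control. We do not decide whether the endpoints $\pm\chi^*$ are attained.
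\end{enumerate}

\section{Conclusion}

For a Poisson-fed system under load control, reversibility of the full path of $N$ makes the passive prediction exact. Samples of $N$ on a regular grid cannot stand in for that path, however fine the grid. Even when they have exactly the law of an exponential tandem, they restrict the static response only through the Cram\'er--Rao inequality. A guarantee needs further input, such as the sufficiency assumption, a bound on the hidden rates, an experiment, or a counter of arrivals.

\end{document}
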